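# Query Containment for Monadic Datalog Fragments: Linearity and Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Bourhis, Krötzsch and Rudolph proved that containment of monadic Datalog in $k$-nested monadically defined queries (MQs) is $(k+2)$ExpTime-complete. They left an exponential gap for queries that are both linear and monadic, and conjectured that forbidding constants saves one exponential for monadic Datalog.

We strengthen their lower bound: it holds for one fixed monadic Datalog query with eight rules on the left, and for linear queries with two flags on the right, with no constants on either side. We close the gap by improving their upper bound: containment of unnested linear MQs in $k$-nested linear monadic or guarded queries is $k$ExpSpace-complete, and their containment in frontier-guarded Datalog is coNExpTime-complete. For linear monadic Datalog on the left, forbidding constants saves an exponential against nested monadic queries, but not against nested guarded ones.

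## 1. Introduction

A query $P$ is contained in a query $Q$ if, on every database, all answers to $P$ are answers to $Q$. Containment is undecidable for Datalog [4]. For its decidable fragments the cost can be a tower of exponentials, and one would like to know which feature of a language accounts for each of them. This paper studies two such features, non-linear recursion and constants.

**Monadic Datalog.** Containment for monadic Datalog (MDlog) is in 2ExpTime [5], and this is optimal [6, 7]. The lower bound holds even without constants and with predicates of arity at most two [8].

**Navigational queries.** Containment is ExpSpace-complete for conjunctive two-way regular path queries [9]. It is 2ExpSpace-complete for regular queries, which nest them under transitive closure [10].

**Flag & check queries.** Monadically defined queries (MQ) subsume monadic Datalog and conjunctive regular path queries [3]. Bourhis, Krötzsch and Rudolph [1, 2] studied their guarded extension GQ, the $k$-nested languages MQ$^k$ and GQ$^k$, and the linear fragments, written with the prefix Lin. Their main result is that containment of Datalog in GQ$^k$ is in $(k+2)$ExpTime, with a matching lower bound for MDlog in MQ$^k$. Decidability was later extended to a fixpoint logic with guarded negation [11].

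The lower bound of [1] uses constants, a left-hand query that grows with the input, and a non-linear right-hand query. (Table 1 of [1] also lists the bound for LinMQ$^k$, but the theorem cited there concerns MQ$^k$.) For LinMQ on the left, that table has two gaps. Containment in LinMQ$^k$ or LinGQ$^k$ lies between $k$ExpSpace and $(k+1)$ExpSpace, and containment in frontier-guarded Datalog (GDlog) lies between PSpace and ExpSpace. The conclusion of [1] conjectures that the complexities for (linear) monadic Datalog drop by one exponential without constants. We know of no later work that closes these gaps or settles the conjecture for nested queries.

We prove the following for every fixed $k\ge1$.

- Containment of one fixed constant-free MDlog query in constant-free LinMQ$^k$ queries is $(k+2)$ExpTime-complete, even with two flags per program (Theorem 13). This refutes the conjecture for MDlog. If all proper subprograms have at most one flag, the problem is in 3ExpTime at any depth (Proposition 15).
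- Containment of LinMDlog or LinMQ in LinGQ$^k$ is in $k$ExpSpace, one exponential below the previous bound. Only the innermost programs on the right have to be linear (Theorem 6). The bound is tight. In particular, LinMQ containment is ExpSpace-complete.
- Without constants, containment of LinMDlog is $k$ExpSpace-complete against MQ$^k$, as conjectured, but $(k+1)$ExpSpace-complete against GQ$^k$ (Theorems 6 and 16).
- With constants, containment of LinMDlog or LinMQ in GDlog, or in a union of conjunctive queries, is coNExpTime-complete (Theorems 10 and 17).

Proofs not given in the main text are in the appendix.

## 2. Preliminaries

We use the query languages of [1].

**Rules and databases.** A database is a relational structure with a non-empty domain that interprets the constants and the extensional (EDB) predicates. A rule has a conjunction of atoms as its body and one intensional (IDB) atom as its head. A set of rules is

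- *monadic* if its IDB predicates are unary;
- *linear* if no body has two IDB atoms;
- *guarded* if every rule with two or more head variables has an EDB body atom, its guard, that contains them all.

As in [1], monadic rules thus count as guarded. A Datalog (Dlog) query is a set of rules together with a conjunctive query (CQ) over EDB and IDB predicates. A UCQ is a union of CQs.

**Programs and nesting.** A *program* $\Pi$ is a set of rules that may use special constants $\lambda_1,\dots,\lambda_l$, called *flags*, and a nullary head $\mathsf{hit}$. It holds for a tuple $\bar d$ if $\mathsf{hit}$ is derivable when the flags denote $\bar d$. Programs may be used as predicates in the bodies of other programs. Such atoms are not IDB atoms and cannot be guards, and each program's flags are private.

An *unnested* program uses no other program and has depth 1. Otherwise the depth is one more than the greatest depth of a program used. The *subprograms* of $\Pi$ are $\Pi$ and all programs nested in it.

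A query is a program with some arguments existentially quantified. It is in MQ$^k$ or GQ$^k$ if it has depth at most $k$ and all its subprograms are monadic or guarded, respectively. The prefix Lin requires them to be linear as well, and we omit the exponent 1. A query is *constant-free* if it has no constants other than flags.

Programs with the same flags and disjoint IDB predicates can be combined without nesting [1, Proposition 2]. Their union expresses disjunction. For conjunction, replace $\mathsf{hit}$ in the first by a new atom $U(\lambda_1)$, and add this atom to those bodies of the second that have no IDB atom. Both operations preserve the three restrictions above.

**Containment.** We write $P\sqsubseteq Q$ for containment. It suffices to treat Boolean queries: on both sides, add an atom $A_i(x_i)$ with a new EDB predicate for each answer variable $x_i$, and quantify $x_i$. The CQ of a Boolean Datalog query is then viewed as a rule for $\mathsf{hit}$. In LinMDlog this one rule may have several IDB atoms.

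All these queries are preserved under homomorphisms. An *expansion* of a Datalog query is a database obtained by unfolding its CQ, with fresh variables, until no IDB atom remains. For monadic $P$ without constants in rule heads, $P\not\sqsubseteq Q$ holds exactly if $Q$ fails in some expansion of $P$.

**Theorem 1** ([1, Theorems 11, 17 and 21]). *Containment in GQ$^k$ is in $(k+2)$ExpTime for Dlog queries and in $(k+1)$ExpSpace for LinDlog queries. Containment of LinMDlog in MQ$^k$, with constants, is $(k+1)$ExpSpace-hard.*

"Exponential" means $2^{\mathrm{poly}(n)}$, and "$j$-fold exponential" means a tower of $j$ twos topped by a polynomial. NFA and DFA stand for nondeterministic and deterministic word automaton.

## 3. Encoding Counterexamples as Words

Word automata are the usual tool for linear Datalog [12]. If the left-hand query is also monadic, the counterexamples have additional structure: apart from a few elements, they have polynomial bandwidth.

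In this section and the next, $P$ is a Boolean LinMDlog or LinMQ query, $Q$ is a Boolean nested guarded query, $n$ is their total size, and $b=3n^3$.

**Definition 1.** A *band* is a database with domain $\{1,\dots,m\}$ whose first $c$ elements, for some $0\le c\le n$, are called *hubs*, such that

- all constants denote hubs;
- any two non-hubs that occur in a common fact differ by at most $b$;
- every element anchors at most $b$ facts, where the *anchor* of a fact is its greatest argument (or 1, if it is nullary).

A *local proof* of $P$ is a derivation of $\mathsf{hit}$ in which the flags denote hubs and any two non-hubs in the same rule instance differ by at most $b$.

**Lemma 2.** *If $P\not\sqsubseteq Q$, then $Q$ fails in some band in which $P$ has a local proof. If $P$ is in LinMDlog and both queries are constant-free, this band can be chosen without hubs.*

A *frame* specifies $c$, the values of the constants and of the flags of $P$, and the facts whose arguments are all hubs. There are exponentially many frames. Our algorithms guess one, so we consider it fixed.

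The *code* of a band has one letter per element. Letter $i$ says whether $i$ is first or last, and which hub it is, if any. It also lists the facts anchored at $i$ in a fixed order, giving hubs by name and other arguments by their distance from $i$. The alphabet has exponential size, and so does a DFA for the codes with the given frame.

A tuple is represented by adding one mark per component to the code. An NFA *recognizes* $\varphi(\bar z)$ on a band $D$ if it accepts the code of $D$ marked with $\bar d$ exactly when $D\models\varphi(\bar d)$. Our automata reject unless each mark occurs exactly once, which costs an exponential factor for polynomially many marks. Conjunction, disjunction and existential quantification correspond to product, union and projection.

*Basic atoms* are EDB atoms, equalities, and the following auxiliary atoms for $j\le b$:

- $\mathsf{pred}_{j,p}(y)$ says that the $j$th fact anchored at $y$ has predicate $p$;
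- $\mathsf{arg}_{j,l}(y,z)$ says that $z$ is the $l$th argument of that fact.

They share the following property.

$(*)$ A basic atom holds only if its non-hub arguments differ by at most $b$. Its truth can be read from the letter of its greatest argument (the first letter, if it is nullary).

A *window condition* $\psi(\bar z)$ of width $r$ is given by a set of marked words of length at most $r$, each carrying all the marks $\bar z$. It holds if one of these words is a factor of the code marked with $\bar z$. It is *closed* if $\bar z$ is empty. For polynomial $r$ and $|\bar z|$, it is recognized by an NFA of exponential size.

**Lemma 3.** *On bands, every CQ $\varphi(\bar z)$ of polynomial size over basic atoms is equivalent to a disjunction of exponentially many formulae $\psi_1(\bar z_1)\wedge\dots\wedge\psi_p(\bar z_p)$. Here $p$ is polynomial, the $\psi_i$ are window conditions of polynomial width, and the possibly empty lists $\bar z_i$ partition $\bar z$. The disjunction is computable in exponential time.*

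The auxiliary atoms let us store a guarded IDB fact at the anchor of its guard.

**Lemma 4.** *On bands, each subprogram $\Pi$ of $Q$ can be replaced, in exponential time, by exponentially many rules*
$$U_1(x_1)\wedge\dots\wedge U_p(x_p)\wedge\varphi(\bar x,y,\bar\lambda)\to V(y)$$
*of polynomial length over polynomially many unary IDB predicates. The variables $\bar x,y$ are distinct, and $\varphi$ is a CQ over basic atoms and the programs used by $\Pi$. The program $\Pi$ holds exactly if some fact of a designated predicate $\mathsf{Hit}$ is derivable. If $\Pi$ is linear, then $p\le1$.*

Recursion is handled by a variant of the translation from two-way alternating to one-way automata (cf. [5]).

**Lemma 5.** *Let $S$ be a finite set. Consider propositional Horn clauses over local atoms $s(i)$, with $s\in S$ and $i$ an integer, and at most $|S|$ global atoms, among them $\mathsf{hit}$. Suppose that each position $i$ of a word over $\Sigma$ contributes a set $K_i$ of clauses whose local atoms have positions in $[i-r,i]$. Suppose also that, up to a shift of positions, $K_i$ is determined by the letters in this interval. Then the words whose clauses entail $\mathsf{hit}$ are accepted by an NFA that can be constructed in time $|\Sigma|^{O(r+1)}2^{\mathrm{poly}(r,|S|)}$.*

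As a first application, we obtain an NFA $\mathcal A_P$ of exponential size for the bands in which $P$ has a local proof. IDB facts about hubs are global atoms, and the other IDB facts are local. To form $K_i$, take the rule instances whose non-hubs lie in $[i-b,i]$ and whose EDB atoms are true, and delete these atoms. Their truth is determined by the frame and the letters in $[i-b,i]$.

## 4. Deciding Linear Monadic Query Containment

**Theorem 6.** *Let $k\ge1$. Containment of $P$ in a GQ$^k$ query $Q$ can be decided in $k$ExpSpace in each of these cases:*

*(a) $P$ is in LinMDlog or LinMQ, and every unnested subprogram of $Q$ is linear.*

*(b) $P$ is in LinMDlog, both queries are constant-free, and every unnested subprogram of $Q$ is linear or monadic.*

The construction in [1] gives a doubly exponential one-way automaton for an unnested program. We save an exponential at this first level.

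A derivation of a linear program is a path. It can take short steps along the band, or jump between distant positions while passing polynomially many bits through the hubs. There are exponentially many kinds of jump, too many for a small NFA to track. However, which jumps can follow which depends only on the band and on the neighborhoods of the flags, except for polynomially many moves that pass close to a flag. We can therefore tabulate this information once for the whole band and verify the table separately.

An *advice* is a bit string $\gamma$ of exponential length, from which one NFA on unmarked codes is computed for each bit, in exponential time. It is *correct* for a band if each bit tells whether its NFA accepts the code of the band.

**Proposition 7.** *For an unnested linear guarded program $\Pi$, advice can be defined so that every band has a correct advice and the following holds. From $\gamma$ one can compute in exponential time an NFA that recognizes $\Pi$ on all bands for which $\gamma$ is correct.*

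Without hubs, a monadic program has only polynomially many pieces of information to pass over long distances, so no advice is needed.

**Proposition 8.** *For an unnested constant-free monadic program, one can compute in exponential time an NFA that recognizes it on all bands without hubs.*

Each further level costs one exponential. The idea is that of [1, Section 6]: an automaton for a rule body is run in both directions from the position of the head.

**Proposition 9.** *Let $\Pi$ be guarded and $j\ge1$. Given NFAs of $j$-fold exponential size for the programs used by $\Pi$, one can compute an NFA for $\Pi$ in $(j+1)$-fold exponential time. It recognizes $\Pi$ on every band on which the given NFAs recognize their programs.*

*Proof of Theorem 6.* Guess a frame, without hubs in case (b), and an advice for every unnested linear subprogram of $Q$. Apply Propositions 7 and 8 to the unnested subprograms and Proposition 9 to the others. Projecting away the outermost flags gives an NFA $\mathcal A_Q$, computed in $k$-fold exponential time. It recognizes $Q$ on all bands with this frame for which the advice is correct.

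Now guess a word letter by letter. Maintain the set of reachable states of the DFA for codes, of $\mathcal A_P$, of $\mathcal A_Q$, and of each of the exponentially many advice automata. Accept if the word is a code, all advice is correct, $\mathcal A_P$ accepts, and $\mathcal A_Q$ rejects.

An accepted word is the code of a counterexample. Conversely, if $P\not\sqsubseteq Q$, the band of Lemma 2 is accepted with its correct advice. The procedure uses $k$-fold exponential space, and Savitch's theorem makes it deterministic. ∎

If $Q$ has no flags and no nesting, the subset construction can be avoided.

**Theorem 10.** *Containment of LinMDlog or LinMQ queries in GDlog queries or UCQs can be decided in coNExpTime.*

*Proof.* Guess a frame, view $Q$ as a program without flags, and apply Lemma 4. A *coloring* assigns a set of IDB predicates to each element. If we record it in the letters, both $U(x)$ and $\neg U(x)$ satisfy $(*)$ and can be treated as basic atoms.

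The query $Q$ fails exactly if some coloring violates no rule and assigns $\mathsf{Hit}$ to no element. Each kind of violation is a Boolean CQ over basic atoms. By Lemma 3, the existence of a violation is a disjunction of exponentially many conjunctions of closed window conditions, of some polynomial width $r$.

Guess one condition from each conjunction. A DFA that remembers the last $r$ letters checks that all the guessed conditions fail. Intersect it with $\mathcal A_P$ and the DFA for codes, both ignoring colors. By Lemma 2, the product is non-empty for some guess exactly if $P\not\sqsubseteq Q$. It has exponential size, so emptiness can be tested in exponential time. ∎

## 5. Simulating Turing Machines with Two Flags

As in [1], the left-hand query generates candidate computations and the right-hand query detects errors. We address tape cells by nested counters in the manner of Stockmeyer [13]. The reduction then comes down to comparing two counters.

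Fix $h\ge0$ and an alternating Turing machine $M$. For an input $w$, let $n>|w|$ be polynomial in $|w|$, and put $t_0=n$ and $t_{j+1}=2^{t_j}$. We assume that $M$ stays within $t_{h+1}$ cells and that every non-halting configuration has two successors, possibly equal.

Configurations are words of length $t_{h+1}$ over an alphabet $\Gamma$, with the state attached to the scanned symbol. Symbol $i$ of the $d$th successor is given by a function $f_d:\Gamma^3\to\Gamma$ of symbols $i-1,i,i+1$, with blanks assumed beyond both ends.

Put $B_j=\{0_j,1_j\}$ for $0\le j\le h$ and $B_{h+1}=\Gamma$. Using brackets for each level, define
$$S_0=\langle_0\,B_0^{\,n}\,\rangle_0,\qquad S_j=\langle_j\,(B_j\,S_{j-1})^+\,\rangle_j\quad(1\le j\le h+1).$$
A word in $S_j$ is a *$j$-block*, and its letters from $B_j$ are its *cells*. For $j\ge1$, the $(j-1)$-block after a cell is the *address* of that cell. For $j\le h$, the *value* of a $j$-block is the binary number formed by its cells, least significant bit first.

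Every 0-block is *well formed*. A $j$-block with $j\ge1$ is well formed if its addresses are well formed and have the values $0,1,\dots,t_j-1$ in this order.

The letters used so far, and two further letters $\exists_1,\exists_2$, are *ordinary*. There are also four special letters: $\mathsf{fork}$, $\mathsf{left}$, $\mathsf{right}$ and $\mathsf{end}$.

**Definition 2.** A *spine* is a finite tree labeled with these letters. An $\mathsf{end}$ node is a leaf, a $\mathsf{fork}$ node has two children labeled $\mathsf{left}$ and $\mathsf{right}$, and every other node has one child. A spine is *accepting* if the following hold.

1. Every branch spells a word in
$$S_{h+1}\big((\exists_1\mid\exists_2\mid\mathsf{fork}\ \mathsf{left}\mid\mathsf{fork}\ \mathsf{right})\,S_{h+1}\big)^*\,\mathsf{end}.$$
The cells of the first $(h+1)$-block spell the initial configuration on $w$, padded with any number of blanks. An $(h+1)$-block followed by $\exists_d$, $\mathsf{fork}$ or $\mathsf{end}$ contains an existential, universal or accepting state, respectively.
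2. All blocks are well formed.
3. The cells of each $(h+1)$-block after the first arise from those of the preceding one by $f_1$ (after $\exists_1$ or $\mathsf{left}$) or by $f_2$ (after $\exists_2$ or $\mathsf{right}$).

An accepting spine exists exactly if $M$ accepts $w$. Blocks contain no forks, so we identify a block in a spine with its first node.

A database *presents* a spine if $\mathsf s$ is its child relation, $\mathsf{root}$ holds just for its root, and for each letter $\ell$ a given CQ $\ell(x)$ selects, among the spine nodes, those labeled $\ell$. For a binary predicate $p$, we write $p^i(x,y)$ for the CQ describing a $p$-path of length $i$.

A program $E_j$ with two flags is a *$j$-comparator* on such a database if it has the following property. Whenever Condition 1 holds and all blocks of level at most $j$ are well formed, two $j$-blocks $u,v$ satisfy $E_j(u,v)$ exactly if their values agree.

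**Lemma 11.** *From $w$ and programs $E_0,\dots,E_h$ one can construct in polynomial time a Boolean query $\mathsf{Err}$ with two flags. It is a positive Boolean combination of the $E_j$ and of unnested constant-free linear monadic programs. If a database presents a spine and each $E_j$ is a $j$-comparator on it, then $\mathsf{Err}$ fails exactly if the spine is accepting.*

**Lemma 12.** *There is an unnested 0-comparator. From a $(j-1)$-comparator of depth $d$ one obtains a $j$-comparator of depth $d+1$. Both constructions take polynomial time and add only constant-free linear monadic programs with at most two flags.*

These lemmas alone give $E_j$ the depth $j+1$. An unnested 1-comparator therefore gains one exponential.

## 6. Hardness for a Fixed Monadic Query

**Theorem 13.** *There is a constant-free MDlog query $P_{\mathrm{tree}}$, with eight rules over unary and binary predicates, such that for every $k\ge1$, deciding $P_{\mathrm{tree}}\sqsubseteq Q$ is $(k+2)$ExpTime-complete for constant-free LinMQ$^k$ queries $Q$ whose subprograms have at most two flags.*

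A 1-comparator has to carry an $n$-bit address from one block to another, while a linear monadic derivation holds just one element at a time. We attach a binary *register tree* to each inner spine node. A node at level $n$ of that tree represents both a place on the spine and $n$ bits.

Write $\hat{\mathsf s}(x,y)$ for $\mathsf s(x,y)\wedge\mathsf e(x,y)$, and $\hat{\mathsf r}(x,y)$ for $\mathsf r(x,y)\wedge\mathsf e(x,y)$. The query $P_{\mathrm{tree}}$ is $\exists v,x.\ \mathsf e(v,x)\wedge\mathsf{root}(x)\wedge N(x)$, with the rules

$$\begin{aligned}
\mathsf{end}(x)&\to N(x)\\
L(x)\wedge K(x)&\to N(x)\\
\mathsf{fork}(x)\wedge R(x)\wedge\hat{\mathsf s}(x,y)\wedge\hat{\mathsf s}(x,z)\wedge\mathsf{left}(y)\wedge\mathsf{right}(z)\wedge K(y)\wedge K(z)&\to N(x)\\
R(x)\wedge\hat{\mathsf s}(x,y)\wedge N(y)&\to K(x)\\
\mathsf{stop}(x)&\to L(x)\\
\mathsf{lab}(x,y)\wedge L(y)&\to L(x)\\
\mathsf{leaf}(x)&\to R(x)\\
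\hat{\mathsf r}(x,y)\wedge\hat{\mathsf r}(x,z)\wedge\mathsf{zero}(y)\wedge\mathsf{one}(z)\wedge\mathsf a(y,y)\wedge\mathsf a(z,x)\wedge R(y)\wedge R(z)&\to R(x).
\end{aligned}$$

Here $N$ and $K$ generate the spine, $L$ generates ordinary labels in unary notation, and $R$ generates register trees. Number the ordinary letters $0,\dots,g-1$. For letter number $i$, let $\ell(x)$ be $\exists y.\ \mathsf{lab}^i(x,y)\wedge\mathsf{stop}(y)$.

An expansion is *proper* if it matches neither $\mathsf{lab}^g(x,y)$ nor any of the CQs
$$\mathsf s(x,y)\wedge\mathsf r^i(x,z)\wedge\mathsf{leaf}(z)\qquad(0\le i<n).$$
A proper expansion presents a spine, and its register trees are complete down to level $n$. Every accepting spine is presented by a proper expansion.

In any expansion, $\mathsf e$ is the child relation of one tree, made up of the spine, the register trees and a node above the root. Register nodes below level 0 carry a bit. Their $\mathsf a$-edge points to the node itself for bit 0 and to its parent for bit 1. This lets a CQ compare bits by comparing distances to a common ancestor, a device known from [15, 16]. Put
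$$\mathsf{Agree}_i^\delta(u,v):=\exists p,z,z'.\ \mathsf a(u,z)\wedge\mathsf a(v,z')\wedge\mathsf e^i(p,z)\wedge\mathsf e^{i+\delta}(p,z').$$

**Lemma 14.** *Let $x,y$ be spine nodes with $\mathsf s^\delta(x,y)$, where $\delta\ge0$. Let $u,v$ lie at level $i\ge1$ of their respective register trees. Then $\mathsf{Agree}_i^\delta(u,v)$ holds exactly if $u$ and $v$ carry the same bit.*

*Proof.* Let $\beta,\beta'$ be the bits, and let $x$ have depth $d\ge1$ in the $\mathsf e$-tree. Then $z$ has depth $d+i-\beta$ and $z'$ has depth $d+\delta+i-\beta'$. Both lie in the subtree rooted at $x$. So the $i$th ancestor of $z$ is $x$ if $\beta=0$ and the parent of $x$ if $\beta=1$. The $(i+\delta)$th ancestor of $z'$ depends on $\beta'$ in the same way. The two coincide exactly if $\beta=\beta'$. ∎

*Proof of Theorem 13.* The upper bound is part of Theorem 1. For hardness, we first construct an unnested linear monadic 1-comparator on proper expansions.

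Consider a nondeterministic *walker* with a control state $q$, a position $x$ at an inner spine node, and a register $\alpha\in\{0,1\}^n$. Let
$$\mathsf{Reg}(x,\bar u):=\mathsf r(x,u_1)\wedge\mathsf r(u_1,u_2)\wedge\dots\wedge\mathsf r(u_{n-1},u_n).$$
We represent $(q,x,\alpha)$ by the fact $U_q(u_n)$, where $\mathsf{Reg}(x,\bar u)$ holds and $\bar u$ carries the bits $\alpha$. The element $u_n$ determines $x$ and $\bar u$. The following instructions are expressed by linear monadic rules.

*Move.* By Lemma 14, the rule
$$U_q(u_n)\wedge\mathsf{Reg}(x,\bar u)\wedge\mathsf s^\delta(x,y)\wedge\mathsf{Reg}(y,\bar v)\wedge\bigwedge_{i=1}^n\mathsf{Agree}_i^\delta(u_i,v_i)\to U_{q'}(v_n)$$
moves $\delta$ steps down and preserves $\alpha$. Exchanging the arguments of the two IDB atoms gives a move up.

*Test.* Use $U_q(u_n)\wedge\mathsf{Reg}(x,\bar u)\wedge\chi\to U_{q'}(u_n)$, where $\chi$ is a conjunction of atoms $\mathsf{zero}(u_i)$, $\mathsf{one}(u_i)$ and CQs about $x$. Replacing $x$ by a flag tests whether the walker is at that flag.

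*Increment.* For each $1\le i\le n$, use the rule with head $U_{q'}(v_n)$ and body
$$U_q(u_n)\wedge\mathsf{Reg}(x,\bar u)\wedge\mathsf{Reg}(x,\bar v)\wedge\bigwedge_{l<i}\big(\mathsf{one}(u_l)\wedge\mathsf{zero}(v_l)\big)\wedge\mathsf{zero}(u_i)\wedge\mathsf{one}(v_i)\wedge\bigwedge_{l>i}\mathsf{Agree}^0_l(u_l,v_l).$$

From the first node of a 1-block, the walker can *look up* cell $\alpha$. It moves one step down to the first cell. It then moves $n+3$ steps down any number of times, testing each time that the label is in $B_1$. This reaches exactly the cells of the block. Next, for $i=1,\dots,n$ in turn, it tests that bit $i$ of $\alpha$ matches the label $i+1$ steps below, with one rule for each bit value. Finally it stores the label of the cell in its control state.

The comparator $E_1$ starts at $\lambda_1$ with $\alpha=0^n$, by the rule $\mathsf{Reg}(\lambda_1,\bar u)\wedge\bigwedge_i\mathsf{zero}(u_i)\to U_{q_0}(u_n)$. It then repeats these steps.

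1. Look up cell $\alpha$.
2. Move up and down freely to reach $\lambda_2$, and look up cell $\alpha$ there. Continue only if the two labels agree.
3. If $\alpha=1^n$, derive $\mathsf{hit}$. Otherwise increment $\alpha$ and move freely back to $\lambda_1$.

A well-formed 1-block has exactly one cell for each address. So $\mathsf{hit}$ is derivable exactly if the two blocks have the same value. The program has $O(n)$ control states and polynomial size.

Now take $h=k$. Lemma 12 supplies $E_0$ of depth 1 and, starting from this $E_1$, comparators $E_j$ of depth $j$ for $2\le j\le k$. Let $Q$ be the disjunction of $\mathsf{Err}$ with the CQs that detect improper expansions. It is a constant-free LinMQ$^k$ query with at most two flags per subprogram, computable in polynomial time.

By Lemma 11, $Q$ fails in some expansion of $P_{\mathrm{tree}}$ exactly if $M$ accepts $w$. Here $M$ is any alternating machine with $(k+1)$-fold exponential space. Such machines accept all languages in $(k+2)$ExpTime [14], and this class is closed under complement. ∎

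For $k\ge2$, the theorem would fail with one flag in place of two, by the time hierarchy theorem and the next result.

**Proposition 15.** *Containment of Dlog queries in nested guarded queries whose proper subprograms have at most one flag can be decided in 3ExpTime, regardless of depth.*

## 7. Hardness for Linear Monadic Datalog

Linear queries cannot generate register trees, and Theorem 6 shows that this costs one exponential. A non-linear guarded query on the right can recover it. The reason, suggested in the conclusion of [1], is that flags can stand in for constants.

**Theorem 16.** *Let $k\ge1$. For constant-free queries, containment of LinMDlog in LinMQ$^k$ is $k$ExpSpace-hard, and containment of LinMDlog in GQ$^k$ is $(k+1)$ExpSpace-hard.*

*Proof.* Let $M$ have no universal states, and use a unary EDB predicate for each letter. The left-hand query is $\exists x.\ \mathsf{root}(x)\wedge N(x)$, with the rules $\mathsf{end}(x)\to N(x)$ and $\ell(x)\wedge\mathsf s(x,y)\wedge N(y)\to N(x)$ for all ordinary $\ell$. Its expansions present spines, among them all accepting ones.

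For the first claim, take $h=k-1$. Lemmas 11 and 12 give a LinMQ$^k$ query that fails in some expansion exactly if $M$ accepts $w$ in space $t_k$.

For the second claim, take $h=k$. It suffices to give an unnested guarded 1-comparator. We use the following rules, for $1\le i\le n$ and $\ell\in B_1$:
$$\begin{aligned}
\mathsf s^{i+1}(x,z)\wedge0_0(z)&\to A_i(x,\lambda_1)\\
\mathsf s^{i+1}(x,z)\wedge1_0(z)&\to A_i(x,\lambda_2)\\
\mathsf s(\lambda_2,y)&\to C(y)\\
C(y)\wedge\mathsf s^{n+3}(y,y')\wedge\ell(y')&\to C(y')\\
\mathsf s(\lambda_1,x)&\to U(x)\\
U(x)\wedge C(y)\wedge\ell(x)\wedge\ell(y)\wedge\textstyle\bigwedge_{l=1}^n\big(A_l(x,v_l)\wedge A_l(y,v_l)\big)&\to V(x)\\
V(x)\wedge\mathsf s^{n+3}(x,x')&\to U(x')\\
U(x)\wedge{\rangle_1}(x)&\to\mathsf{hit}.
\end{aligned}$$
The predicate $C$ collects the cells of the second block, and $U$ runs through the first. If the flags differ, the conjunction over $l$ says that $x$ and $y$ have equal addresses. So $U$ reaches the closing bracket exactly if the values agree. If the flags coincide, we can always choose $y=x$, and $\mathsf{hit}$ is derived, as required. ∎

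Our last reduction is from tiling, and compares coordinates through constants. Tilings were used in a similar way for containment under access limitations in [18].

**Theorem 17.** *Containment of LinMDlog queries in UCQs, with constants, is coNExpTime-hard.*

*Proof.* The following problem is NExpTime-complete [17]: given tiles, horizontal and vertical compatibility relations, and a sequence of $n$ tiles, is there a tiling of the $2^n\times2^n$ torus whose first row starts with this sequence?

Let $P$ be $\exists x.\ \mathsf{first}(x)\wedge U_1(x)$, with the following rules for $1\le i\le4n$, constants $v\in\{0,1\}$ and tiles $t$:
$$\begin{aligned}
\mathsf{bit}_i(x,v)\wedge U_{i+1}(x)&\to U_i(x),&\qquad \mathsf{tile}_t(x)\wedge W(x)&\to U_{4n+1}(x),\\
\mathsf s(x,y)\wedge U_1(y)&\to W(x),& \mathsf{last}(x)&\to W(x).
\end{aligned}$$
An expansion is a chain of cells, each with a tile and four $n$-bit numbers $X,Y,X',Y'$. Put $Z=X+2^nY$. The UCQ $Q$ detects these errors:

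- $Z\ne0$ in the first cell, or $Z\ne2^{2n}-1$ in the last;
- $Z$ does not increase by one modulo $2^{2n}$ along an $\mathsf s$-edge;
- $X'\ne X+1$ or $Y'\ne Y+1$ modulo $2^n$ in some cell;
- a cell at one of the $n$ initial positions has the wrong tile;
- the pair $(X',Y)$, respectively $(X,Y')$, of one cell equals the pair $(X,Y)$ of another, and their tiles are horizontally, respectively vertically, incompatible.

An increment fails exactly if some bit is unchanged although all lower bits are 1, or changes although some lower bit is 0. This takes polynomially many CQs. Equality of two bits is expressed by $\exists v.\ \mathsf{bit}_i(x,v)\wedge\mathsf{bit}_j(y,v)$. Hence $Q$ has polynomial size.

A tiling yields an expansion without errors. Conversely, such an expansion has a cell for every position, and choosing one cell per position gives a tiling. ∎

The left-hand queries in this section have one IDB atom in their CQ, so they are also LinMQ queries.

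## 8. Conclusions

Table 1 combines our results with the earlier ones.

| Left-hand query | UCQ, MDlog, GDlog | LinMQ$^k$, LinGQ$^k$ | MQ$^k$ | GQ$^k$ |
|---|---|---|---|---|
| LinMDlog, no constants | not treated here | **$k$ExpSpace** (Th. 6, 16) | **$k$ExpSpace** (Th. 6, 16) | **$(k+1)$ExpSpace** (Th. 1, 16) |
| LinMDlog, LinMQ | **coNExpTime** (Th. 10, 17) | **$k$ExpSpace** (Th. 6, 16) | $(k+1)$ExpSpace [1] | $(k+1)$ExpSpace [1] |
| MDlog, no constants | 2ExpTime [1, 8] | **$(k+2)$ExpTime** (Th. 1, 13) | **$(k+2)$ExpTime** (Th. 1, 13) | **$(k+2)$ExpTime** (Th. 1, 13) |

*Table 1. Completeness results for containment, with the right-hand language given by the column. Bold entries rely on a bound proved here. "No constants" applies to both queries.*

The second row closes both gaps in Table 1 of [1]. Among the columns for nested queries, forbidding constants changes the complexity in exactly one place, namely LinMDlog in MQ$^k$. With non-linear monadic recursion on the left, the full hierarchy of [1] already arises from one fixed query, without constants and with only linear recursion on the right.

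## Appendix: Proofs

### Proofs for Section 3

**Proof of Lemma 2.** Let $P$ hold and $Q$ fail in $D$. Choose flag values that witness $P$, and let $H$ be the set of these values and the values of all constants. Then $|H|\le n$.

Take a smallest derivation tree of $\mathsf{hit}$. It consists of a root instance and at most $n$ chains of rule instances. By minimality, no IDB fact is derived twice on one chain. *Layer* $i$ consists of the instances at distance $i$ from the root.

We rename elements from the root downwards. The head variable of an instance, if there is one, keeps the element chosen in the parent instance. Any other variable keeps its value if it occurs in an IDB atom and the value is in $H$. Otherwise it receives a fresh copy of its value. Since members of $H$ are never renamed inside IDB atoms, the result is again a derivation.

Let $D'$ consist of $H$, the copies, and the EDB facts of the renamed instances, with one isolated element added if the domain would be empty. Sending copies to their originals gives a homomorphism to $D$. Hence $Q$ fails in $D'$.

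Each layer has at most $n^2$ new copies and at most $n^2$ facts. A copy made in layer $i$ reaches layer $i+l$ only as the argument of $l$ consecutive head atoms on a chain. These atoms have different predicates, so $l\le n$.

Number $H$ first, as the hubs, and then the copies in the order of their layers. Two copies in one instance differ by at most $(n+1)n^2$, and each copy occurs in at most $(n+1)n^2$ facts. Outside the root, at most two variables of a rule take values in $H$, namely those in its IDB atoms. So at most $n+n^3$ facts contain only hubs. Thus $D'$ is a band and the derivation is local. In the constant-free LinMDlog case, $H$ is empty. ∎

**Proof of Lemma 3.** There is one disjunct for each partial map $\sigma$ from the variables of $\varphi$ to the hubs. It describes the matches that extend $\sigma$ and send all other variables to non-hubs.

Substitute $\sigma$ and the values of the constants into the atoms. Join two remaining variables if they share an atom. By $(*)$, any match sends a connected component with $l$ variables into an interval of length at most $lb$. The letters of this interval determine whether the values are non-hubs and satisfy the atoms of the component. So each component, with its bound variables quantified, is a window condition.

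An atom without remaining variables is a closed window condition of width 1. For each free variable $z$ in the domain of $\sigma$, add the condition that $z$ marks the letter of the hub $\sigma(z)$. Every free variable now belongs to exactly one condition. The words defining each condition can be enumerated in exponential time. ∎

**Proof of Lemma 4.** For each rule $\rho$ and each $j\le b$, introduce a unary predicate $W_{\rho,j}$ and a conjunction $G_{\rho,j}$ over the variables of $\rho$ and a new variable $y$:

- If $\rho$ has two or more head variables and guard $p(g_1,\dots,g_a)$, it is $\mathsf{pred}_{j,p}(y)\wedge\bigwedge_l\mathsf{arg}_{j,l}(y,g_l)$.
- If $\rho$ has one head variable $x$, it is $y=x$.
- If $\rho$ has no head variable, it is empty.

Every match of the body of $\rho$ satisfies $G_{\rho,j}$ for some $j$ and $y$. Moreover, $G_{\rho,j}$ and the value of $y$ determine the values of the head variables.

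Replace $\rho$ by the rules $\mathrm{body}(\rho)\wedge G_{\rho,j}\to W_{\rho,j}(y)$. Then replace every original IDB body atom $V(\bar s)$, in all possible ways, by
$$W_{\rho',j'}(y')\wedge G'_{\rho',j'}\wedge\bar s=\bar t'.$$
Here $\rho'$ is a rule with head $V(\bar t)$, and $y'$, $G'$ and $\bar t'$ use fresh copies of the variables.

By induction on derivations, $W_{\rho,j}(d)$ is derivable exactly if the body of $\rho$ has a match in the original least model that satisfies $G_{\rho,j}$ with $y=d$. Indeed, since $d$ determines the head of that match, the replacements for $V(\bar s)$ together describe exactly the derivable $V$-facts.

Rename $W_{\rho,j}$ to $\mathsf{Hit}$ whenever $\rho$ has head $\mathsf{hit}$. Each body atom has polynomially many replacements, and the number of IDB atoms in a body is unchanged. This gives the stated bounds. ∎

**Proof of Lemma 5.** Let $X_i$ consist of the global atoms and the local atoms with positions in $[i-r,i]$. The NFA remembers the letters in this interval and guesses a linearly ordered subset $Y_i\subseteq X_i$. It requires that $Y_i$ and $Y_{i+1}$ contain the same atoms of $X_i\cap X_{i+1}$, in the same order.

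An atom of $Y_i$ is *justified at* $i$ if it is the head of a clause of $K_i$ whose body atoms all precede it in $Y_i$. The NFA records which atoms of the current set have been justified so far. It requires every guessed atom to be justified before the atom leaves the window or the word ends, and it requires $\mathsf{hit}$ to be guessed. With positions stored relative to $i$, this meets the stated bound.

If $\mathsf{hit}$ is entailed, list all entailed atoms in an order of derivation. The restrictions of this list to the sets $X_i$ give an accepting run.

Conversely, take an accepting run. Each atom belongs to $X_i$ for an interval of indices $i$, so $(Y_1\cup\dots\cup Y_i)\cap Y_{i+1}\subseteq Y_i$. Two linear orders that agree on their common elements have a common linear extension. By induction on $i$, all guessed orders therefore extend to a single one. In it, every guessed atom follows by a clause from earlier atoms. So all guessed atoms are entailed, including $\mathsf{hit}$. ∎

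### Proofs for Section 4

**Proof of Proposition 7.** Apply Lemma 4. Add an atom $\mathsf{Start}(x)$, with a new variable $x$, to each body without an IDB atom. Then apply Lemma 3, treating flags as free variables, and make one rule for each disjunct. We obtain exponentially many rules $\rho$ of the form
$$U_\rho(x)\wedge\varphi_\rho(x,y,\bar\lambda)\to V_\rho(y)$$
over a set $S$ of polynomially many predicates. Each $\varphi_\rho$ is a conjunction of window conditions, of polynomial width $r$, whose free variables partition $x,y,\bar\lambda$.

For a band $D$ and flag values $\bar d$, consider the graph on $S\times\{1,\dots,m\}$ with an edge from $(U_\rho,i)$ to $(V_\rho,i')$ whenever $\varphi_\rho(i,i',\bar d)$ holds. Then $\Pi(\bar d)$ holds exactly if some path leads from a $\mathsf{Start}$ vertex to a $\mathsf{Hit}$ vertex.

*Closed conditions.* The first part of the advice gives the truth values of all closed window conditions in the rules. Delete the rules that contain a false one, and delete the true ones from the other rules.

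*Three kinds of rule.* Call a rule *pinned* if $x$ or $y$ belongs to the same window condition as some flag. In every other rule, $\varphi_\rho$ has one of the forms
$$\theta_\rho(\bar\lambda)\wedge\psi_\rho(x,y)\qquad\text{or}\qquad\theta_\rho(\bar\lambda)\wedge\alpha_\rho(x)\wedge\beta_\rho(y).$$
Here $\psi_\rho,\alpha_\rho,\beta_\rho$ are window conditions, and $\theta_\rho$ is a conjunction of window conditions that each mention a flag. Call the rule a *step* in the first case and a *jump* in the second.

An edge given by a pinned rule has an endpoint within distance $r$ of a flag value. There are at most $\nu=n(2r+1)|S|$ such vertices. A simple path therefore uses at most $2\nu$ pinned edges.

*Types.* The *type* of $\bar d$ lists, for each flag, the factor of the marked code formed by the positions within distance $r$ of it. There are exponentially many types $\tau$. The statement $\mathsf{type}_\tau(\bar\lambda)$ that the flags have type $\tau$ is recognized by an NFA of exponential size.

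The type determines the truth of every $\theta_\rho$. Let $\Pi_\tau$ consist of the steps and jumps whose $\theta_\rho$ is true under $\tau$, with $\theta_\rho$ removed. These rules do not mention flags. If $\bar d$ has type $\tau$, they define exactly the edges given by steps and jumps for $\bar d$.

*Paths of steps.* Let $\mathsf{Walk}^\tau_{U,V}(x,y)$ say that a possibly empty path of steps of $\Pi_\tau$ leads from $(U,x)$ to $(V,y)$. Lemma 5 gives an NFA of exponential size for it. The clauses are $U(i)$ at the mark $x$, the clause $V(i)\to\mathsf{hit}$ at the mark $y$, and $U_\rho(i)\to V_\rho(i')$ whenever $\psi_\rho(i,i')$ holds for a step $\rho$ of $\Pi_\tau$. Both $S$ and $r$ are polynomial, even though there are exponentially many steps.

*Paths with jumps.* For each $\tau$ and all jumps $\rho,\rho'$ of $\Pi_\tau$, the second part of the advice gives the truth value of
$$\exists x,y.\ \beta_\rho(x)\wedge\mathsf{Walk}^\tau_{V_\rho,U_{\rho'}}(x,y)\wedge\alpha_{\rho'}(y).$$
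These are exponentially many sentences. Each has an NFA of exponential size on unmarked codes, computed from the first part of the advice. Every band thus has a correct advice, obtained by choosing the first part correctly and then the second.

Let $J_\tau$ be the reflexive transitive closure of the set of pairs $(\rho,\rho')$ declared true. Define $\mathsf{Reach}^\tau_{U,V}(x,y)$ as
$$\mathsf{Walk}^\tau_{U,V}(x,y)\ \vee\bigvee_{(\rho,\rho')\in J_\tau}\exists x',y'.\ \mathsf{Walk}^\tau_{U,U_\rho}(x,x')\wedge\alpha_\rho(x')\wedge\beta_{\rho'}(y')\wedge\mathsf{Walk}^\tau_{V_{\rho'},V}(y',y).$$
With correct advice, this formula expresses reachability by the rules of $\Pi_\tau$. In one direction, take $\rho$ and $\rho'$ to be the first and last jumps on a path, if it has any. In the other, a jump $\rho$ connects every position satisfying $\alpha_\rho$ to every position satisfying $\beta_\rho$. So the walks witnessing a chain of true pairs can be joined into one path.

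*The automaton.* Cut a simple path at its pinned edges. We find that, with correct advice, $\Pi(\bar\lambda)$ is equivalent to the disjunction of the formulae
$$\mathsf{type}_\tau(\bar\lambda)\wedge\exists\bar x,\bar y.\ \bigwedge_{i=1}^l\varphi_{\rho_i}(x_i,y_i,\bar\lambda)\wedge\bigwedge_{i=0}^l\mathsf{Reach}^\tau_{V_i,U_{i+1}}(y_i,x_{i+1}).$$
The disjunction ranges over all types $\tau$ and all sequences $\rho_1,\dots,\rho_l$ of pinned rules with $0\le l\le2\nu$. We put $V_0=\mathsf{Start}$ and $U_{l+1}=\mathsf{Hit}$, and otherwise $U_i=U_{\rho_i}$ and $V_i=V_{\rho_i}$.

There are exponentially many disjuncts. Each is a projection of a product of polynomially many NFAs of exponential size. The resulting NFA can therefore be built in exponential time. ∎

**Proof of Proposition 8.** We work with the original rules. In each rule, join two terms (variables or flags) if they share an EDB atom. Since IDB atoms are unary, this divides the body into components. A nullary EDB atom forms a component of its own.

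Replace each component that does not contain the head's argument by a new global atom, and add a rule deriving this atom from the component. In a rule for $\mathsf{hit}$, all components are replaced. The program stays equivalent, and there are polynomially many global atoms.

The terms of each resulting rule are connected by EDB atoms. As there are no hubs, an instance with true EDB atoms lies within an interval of length at most $nb$. The marked letters of the interval determine which instances these are. Delete their EDB atoms and apply Lemma 5, with polynomial $r$ and $|S|$. ∎

**Proof of Proposition 9.** Apply Lemma 4. For each resulting rule
$$\rho:\quad U_1(x_1)\wedge\dots\wedge U_p(x_p)\wedge\varphi(\bar x,y,\bar\lambda)\to V(y),$$
products and projections give an NFA $\mathcal A_\rho$ of $j$-fold exponential size for $\varphi$.

We define Horn clauses on the code marked with the flags. The local atoms are the IDB facts, together with atoms $F_{\rho,q}(i)$ and $B_{\rho,q}(i)$ for the states $q$ of $\mathcal A_\rho$. Assert $F_{\rho,q}(0)$ for initial states and $B_{\rho,q}(m)$ for final states.

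Consider a transition from $q$ to $q'$ that reads letter $i$, its flag marks, and a set $Z\subseteq\{x_1,\dots,x_p,y\}$ of further marks. Put $C=\bigwedge_{x_l\in Z}U_l(i)$. If $y\notin Z$, add
$$F_{\rho,q}(i-1)\wedge C\to F_{\rho,q'}(i)\qquad\text{and}\qquad B_{\rho,q'}(i)\wedge C\to B_{\rho,q}(i-1).$$
If $y\in Z$, add
$$F_{\rho,q}(i-1)\wedge C\wedge B_{\rho,q'}(i)\to V(i).$$
Finally, add $\mathsf{Hit}(i)\to\mathsf{hit}$ for every $i$.

A derivation of $V(i)$ by these clauses assembles an accepting run of some $\mathcal A_\rho$, with $y$ at $i$ and each $x_l$ at a position where $U_l$ was derived earlier. Each mark occurs exactly once, because $\mathcal A_\rho$ accepts. So the run corresponds to an application of $\rho$. Conversely, every application of $\rho$ gives such a run, and hence a derivation of its head. By induction, the clauses and the rules derive the same IDB facts.

Lemma 5 applies with $r=1$ and a set $S$ of $j$-fold exponential size. ∎

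### Proofs for Section 5

A *pattern* is an NFA that reads the labels of a branch with up to two marks on distinct positions, and accepts only if each of its marks occurs exactly once. It holds for given nodes if it accepts some branch through them, marked at these nodes.

A pattern is expressed by an unnested constant-free linear monadic program. Take the rule $\mathsf{root}(x)\to U_q(x)$ for each initial state $q$. For a transition from $q$ to $q'$ on $\ell\ne\mathsf{end}$, take
$$U_q(t)\wedge\ell(t)\wedge\mathsf s(t,y)\to U_{q'}(y),$$
where $t$ is $\lambda_i$ if the transition reads mark $i$, and a variable otherwise. A transition on $\mathsf{end}$ into a final state gives $U_q(t)\wedge\mathsf{end}(t)\to\mathsf{hit}$.

**Proof of Lemma 11.** For fixed $h$ and $M$, the branch words allowed by Condition 1 are accepted by a DFA of polynomial size. Its complement is a pattern without marks, and is the first disjunct of $\mathsf{Err}$.

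Let $1\le j\le h+1$. Suppose that Condition 1 holds and all blocks of level below $j$ are well formed. Then a $j$-block is ill formed exactly if one of the following occurs.

(i) Its first address has a cell $1_{j-1}$.

(ii) Its last address has a cell $0_{j-1}$.

(iii) An address other than the last has no cell $0_{j-1}$.

(iv) Consecutive addresses $u,v$ have cells $x,y$ with the same index that violate incrementation. That is, either their labels agree and all cells before $x$ in $u$ are $1_{j-1}$, or their labels differ and some cell before $x$ in $u$ is $0_{j-1}$.

Cases (i)–(iii) are patterns. For $j=1$, so is (iv), since an NFA can count up to $n$. For $j\ge2$, everything in (iv) except equality of the indices is a pattern, with its marks on the addresses of $x$ and $y$. The values of these addresses are the indices, so we conjoin the pattern with $E_{j-2}(\lambda_1,\lambda_2)$.

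For Condition 3, a pattern selects cells $x,y$ in consecutive $(h+1)$-blocks and marks their addresses. It checks that the label of $y$ differs from $f_d$ applied to $x$ and its neighboring cells, where $d$ is given by the letters between the blocks. Conjoin it with $E_h(\lambda_1,\lambda_2)$. Under Conditions 1 and 2, this has a match exactly if Condition 3 fails.

Let $\mathsf{Err}$ be the disjunction of all these programs, with both flags quantified. On an accepting spine all comparators are exact, so no disjunct holds. On any other spine, consider the first requirement that fails, in this order: Condition 1, well-formedness at levels $1,\dots,h+1$, Condition 3. The comparator used for that requirement is exact because the earlier ones hold. So the corresponding disjunct has a match. ∎

**Proof of Lemma 12.** The comparator $E_0$ has the rules $\langle_0(\lambda_1)\to U_0(\lambda_1)$ and $U_n(\lambda_1)\to\mathsf{hit}$, together with
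$$U_{i-1}(\lambda_1)\wedge\mathsf s^i(\lambda_1,x)\wedge\mathsf s^i(\lambda_2,y)\wedge\ell(x)\wedge\ell(y)\to U_i(\lambda_1)$$
for $1\le i\le n$ and $\ell\in B_0$. It compares the $n$ bits in turn.

For $j\ge1$, the following are patterns:

- $\mathsf{Cell}_j(u,y)$: the node $y$ is a cell of the $j$-block $u$;
- $\mathsf{Next}_j(x,x')$: the nodes $x,x'$ are consecutive cells of a $j$-block;
- $\mathsf{Last}_j(x)$: the node $x$ is the last cell of a $j$-block.

Using them as subprograms, let $E_j$ consist of the following rules, for $\ell\in B_j$:
$$\begin{aligned}
\mathsf s(\lambda_1,x)&\to U(x)\\
U(x)\wedge\mathsf{Cell}_j(\lambda_2,y)\wedge\ell(x)\wedge\ell(y)\wedge\mathsf s(x,x')\wedge\mathsf s(y,y')\wedge E_{j-1}(x',y')&\to V(x)\\
V(x)\wedge\mathsf{Next}_j(x,x')&\to U(x')\\
V(x)\wedge\mathsf{Last}_j(x)&\to\mathsf{hit}.
\end{aligned}$$
This program derives $\mathsf{hit}$ exactly if every cell of the first block has a counterpart in the second with the same label and the same address value. For well-formed blocks, this means that their values agree. The patterns are unnested, so the depth of $E_j$ exceeds that of $E_{j-1}$ by one. ∎
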